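# The Price of Obstacle Avoidance in LQG Tracking When Most Sensors May Be Compromised

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian (LQG) tracking past a spherical obstacle when safety is required under more false data injection patterns than state estimation can tolerate. The position has dimension $d\ge2$ and relative degree $k$, the obstacle has radius $r$, and the input is bounded by $\gamma$. Let $\alpha$ be the largest number of patterns no two of which leave an observable set of sensors in common. We construct a policy that, with probability $1-\epsilon$, is safe under every pattern and, under a given pairwise observable sublist, stays within

$$O\Big(\alpha^{1/(d-1)}\Big[r+\big(\gamma^{-1}\log^k(1/\epsilon)\big)^{1/(2k-1)}\Big]\Big)$$

of the position produced by the LQG controller that knows the pattern. This holds when the displayed quantity and $\epsilon$ are small and the uncompromised Kalman filters are accurate enough. For nondegenerate process noise, and for a class of pattern lists that includes majority attacks on redundant sensors, no policy does better by more than a constant factor.

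## I. Introduction

An autonomous system has to avoid unsafe states and has to arrive at its goal. The two requirements differ in weight. A mission may be abandoned when most of the sensors have been captured, but a collision remains unacceptable.

Defenses against false data injection (FDI) usually rely on redundancy. Noise-free state reconstruction under $s$ compromised sensors is possible exactly when the plant stays observable after any $2s$ are deleted [2], and the same condition supports Kalman filtering under attack [3]. Li, Niu, and Clark [1] consider LQG tracking with a list of attack patterns. They run a filter for each pattern and settle conflicts with a filter for each pair of patterns. The sensors outside any two patterns must therefore make the plant observable, and one list serves for both safety and reachability.

Beyond this condition, the state can be confined to a union of sets [4]. Tan et al. [5] enforce barrier constraints on all plausible states of a noise-free plant. Their offline worst-case guarantee concerns polytopes that are insensitive to the ambiguous directions. Their online guarantee, extended to bounded noise and nonlinear plants in [6], [7], holds while a constraint set remains feasible. To our knowledge, no earlier work determines how much tracking accuracy and control authority such protection costs.

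We ask whether the controller in the setting of [1] can be safe under a longer list of patterns than the one under which it tracks, and at what price. Each plausible state places a *phantom* copy of the obstacle near the vehicle. All phantoms must be avoided, and the adversary steers them. Fleeing would be safe, but an adversary holding a minority of the sensors could then cancel the mission.

We make two contributions. The first is a policy that weaves among the phantoms and achieves the bound in the abstract under the assumptions stated there (Theorem 1). It has no feasibility hypothesis, and the input it needs does not grow with the number of phantoms. The second is an attack on every bounded policy (Theorem 2). It matches the upper bound when the process noise is nondegenerate, $\epsilon$ is polynomially small in $r/\alpha$, and one of the patterns under which tracking is required can imitate order $\alpha$ others (Theorem 3).

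Several ideas come from other areas. Separate fault thresholds for safety and liveness are used in Byzantine agreement [8]. The exponent $d-1$ appears in the number of cops needed to catch an infinitely fast robber on a grid [9]. Multiscale evasion at finite speed goes back to Chernous'ko [10] and was developed on grids in [11], [12]. Our detour combines the idea of an unpredictable path [13] with the method of conditional expectations.

Section II gives the model. Section III presents the policy, and Section IV the lower bound. Section V treats redundant sensors, and Section VI concludes.

## II. System Model and Problem Statement

We describe the plant, the adversary, and the filters, and then define the price of safety.

### A. System and Adversary Models

On $[0,T]$, with known initial state $x_0$, the plant of [1] is

$$dx=(Ax+Bu)\,dt+dw,\qquad dy=(Cx+a)\,dt+dv. \tag{1}$$

Here $w$ and $v$ are independent Brownian motions with covariance rates $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The *position* is $Hx\in\mathbb R^d$, where $d\ge2$ and $\|H\|=1$. It has relative degree $k\ge1$, meaning that $HA^jB=0$ for $j<k-1$ and $HA^{k-1}B$ has rank $d$. The unsafe set is

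$$U=\{x:\|Hx-o\|\le r\},\qquad o\ne Hx_0 .$$

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

Split $x=x^u+\xi$, where $\dot x^u=Ax^u+Bu$ and $x^u(0)=x_0$, so that $\xi$ depends only on $w$. A *policy* is a causal Borel map from the input-corrected output $\tilde y=y-\int Cx^u\,dt$ to $u$.

The attack patterns are sets of sensors $\mathcal A_0=\emptyset,\mathcal A_1,\dots,\mathcal A_q$. An *attack with pattern $i$* is a process $a$ with integrable paths that vanishes outside $\mathcal A_i$ and is adapted to a filtration in which $(w,v)$ is a Brownian motion. The adversary may thus use all past states, inputs, and outputs.

Let $C_{ij}$ consist of the rows of $C$ outside $\mathcal A_i\cup\mathcal A_j$. Patterns $i$ and $j$ are *linked*, written $i\sim j$, if $(A,C_{ij})$ is observable. In [1] all pairs are linked. We assume only that $i\sim i$ for every $i$, and we let $\alpha$ be the largest number of mutually unlinked patterns. We also fix a list $\mathcal P\ni0$ of mutually linked patterns, called *primary*.

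For $i\sim j$, let $\xi_{ij}$ be the Kalman–Bucy estimate of $\xi$ computed from the entries of $\tilde y$ outside $\mathcal A_i\cup\mathcal A_j$, and put $\xi_i=\xi_{ii}$. Fix a failure probability $\epsilon$ with $0<\epsilon\le r\le1/2$, and put $L=\log(1/\epsilon)$. The filters have *accuracy* $\delta$ if, under each pattern $i$,

$$\Pr\Big(\max_{j\sim i}\,\sup_t\|\xi_{ij}(t)-\xi(t)\|\ge\delta\Big)\le\epsilon/2. \tag{2}$$

These filters read only honest sensors, so (2) involves neither the attack nor the policy.

The LQG tracking controller that knows the pattern applies $u=K(t)(x^u+\xi_i)+u_{\rm ff}(t)$, where the gain $K$ and the feedforward term $u_{\rm ff}$ are bounded. Let $x^{[i]}$ be its state trajectory under the same noise $(w,v)$.

*Constants* depend only on $(A,B,H,\Sigma_w,K,u_{\rm ff},x_0,o,T)$. In particular, they do not depend on the sensors, the patterns, $r$, $\epsilon$, or $\gamma$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$, and $X\asymp Y$ if also $Y\lesssim X$.

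### B. Problem Formulation

The *price of safety* $D^*$ is the infimum of the numbers $D$ for which some policy satisfies

$$\|u(t)\|\le\gamma\quad\text{for all }t\text{ and every measurement record}, \tag{3a}$$

$$\Pr\big(x(t)\notin U\ \ \forall t\big)\ge1-\epsilon\quad\text{for every attack with any pattern}, \tag{3b}$$

$$\Pr\Big(\sup_t\|H(x-x^{[i]})\|\le D\Big)\ge1-\epsilon\quad\text{for every attack with a pattern }i\in\mathcal P. \tag{3c}$$

Constraint (3c) provides reachability. Under a primary pattern, the policy ends in any position goal that the informed LQG controller reaches with margin $D$, except with probability $\epsilon$.

## III. Control Strategy without Pairwise Observability

The policy has one parameter $\rho$, with $\max(r,\delta)\le\rho\le1$. It discards implausible patterns, represents the others by at most $\alpha$ phantoms, and adds a detour to an LQG input.

### A. Elimination of Patterns

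Let $\Lambda=c_0L\ge1$, with the constant $c_0$ chosen below. Pattern $i$ is *alive* at time $t$ if, for all $s\le s'\le t$ and all $j\sim i$,

$$\|\xi_i(s)-\xi_{ij}(s)\|<2\rho,\qquad \|\xi_i(s')-\xi_i(s)\|<\rho+\sqrt{\Lambda(s'-s)} . \tag{4}$$

The first test is a version of the pairwise comparison in [1]. It gives

$$\|\xi_i(t)-\xi_j(t)\|<4\rho\quad\text{if }i\sim j\text{ and both are alive at }t. \tag{5}$$

The second test limits how fast a phantom can move. The true pattern is likely to pass both.

**Lemma 1.** *For a suitable $c_0$ and any attack with pattern $i$, the following event $\Omega_i$ has probability at least $1-\epsilon$: pattern $i$ is alive at time $T$, and $\sup_t\|\xi_i-\xi\|<\rho$.*

*Proof.* By (2), the error bound and the first test hold with probability at least $1-\epsilon/2$.

For the second test, write $d\xi_i=A\xi_i\,dt+dM$. The innovation term $M$ is a Gaussian martingale with covariance rate $A\Phi+\Phi A^T+\Sigma_w-\dot\Phi$, where $\Phi$ is the error covariance. The Riccati solution starting from $\Phi(0)=0$ is nondecreasing, and $\Phi\preceq\operatorname{Cov}\xi$. This rate is therefore bounded by a constant. We have

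$$\xi_i(t)-\xi_i(s)=(e^{A(t-s)}-I)\xi_i(s)+e^{At}\int_s^te^{-At'}dM(t').$$

A Gaussian tail bound and the exponential martingale inequality give, for all $s$ and $h>0$,

$$\Pr\Big(\sup_{s\le t\le\min(s+h,T)}\|\xi_i(t)-\xi_i(s)\|\ge\tfrac14\sqrt{\Lambda h}\Big)\le c\,e^{-\Lambda/c}.$$

Apply this with $s$ and $h$ ranging over multiples of $h_0=\rho^2/\Lambda$. Since $\rho\ge\epsilon$, the union of these events has probability at most $c(T\Lambda e^{2L}+2)^2e^{-\Lambda/c}$. This is at most $\epsilon/2$ for large $c_0$. Outside the union, every increment satisfies

$$\|\xi_i(s')-\xi_i(s)\|\le\tfrac12\sqrt{\Lambda(s'-s+2h_0)}<\rho+\sqrt{\Lambda(s'-s)}. \qquad\blacksquare$$

### B. Selection of Phantoms

Let $\xi_*(t)$ be the estimate of the alive primary pattern with the smallest index, or zero if there is none. The *baseline* input $\bar u$ is defined by

$$\bar u=K(\bar x+\xi_*)+u_{\rm ff},\qquad \dot{\bar x}=A\bar x+B\bar u,\qquad\bar x(0)=x_0. \tag{6}$$

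By (4), $\|\xi_*\|\le1+\sqrt{\Lambda T}$. Gronwall's inequality then gives $\|\bar u\|,\|\dot{\bar x}\|\lesssim\sqrt L$ for every measurement record.

We will apply $u=\bar u+\tilde u$. Let $\dot\Delta=A\Delta+B\tilde u$ with $\Delta(0)=0$, so that $x=\bar x+\Delta+\xi$. The *phantom* of pattern $j$ is $\zeta_j=o-H(\bar x+\xi_j)$, and

$$Hx-o=H\Delta-\zeta_j+H(\xi-\xi_j). \tag{7}$$

Thus the detour $H\Delta$ has to avoid the phantoms. By (4) and the bound on $\dot{\bar x}$, there is a constant multiple $\Lambda'$ of $L$ such that

$$\|\zeta_j(t)-\zeta_j(s)\|\le\rho+\sqrt{\Lambda'(t-s)}\quad\text{if }s\le t\text{ and }j\text{ is alive at }t. \tag{8}$$

The number of patterns can be far larger than $\alpha$. We therefore keep only a largest set $\mathcal I(t)$ of mutually unlinked alive patterns, with ties broken by a fixed rule. Its membership changes over time, but the number of its phantoms in a cube remains under control.

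**Lemma 2.** *Every alive phantom lies within $4\rho$ of a phantom of $\mathcal I(t)$. If $s\le t$ and a cube contains $m$ phantoms of $\mathcal I(t)$ at time $t$, then at time $s$ at least $m$ phantoms of $\mathcal I(s)$ lie within $5\rho+\sqrt{\Lambda'(t-s)}$ of that cube.*

*Proof.* By maximality, every alive pattern is linked to a member of $\mathcal I(t)$. The first claim follows from (5).

Let $S\subseteq\mathcal I(t)$ be the $m$ patterns in question. Let $S'$ consist of the members of $\mathcal I(s)$ that are linked to a member of $S$. The union $(\mathcal I(s)\setminus S')\cup S$ is disjoint, and its members are mutually unlinked and alive at time $s$. Since $\mathcal I(s)$ is a largest such set, $S'$ has at least $m$ members. Their phantoms have the stated property by (5) at time $s$ and (8). $\blacksquare$

### C. Construction of the Detour

Lemma 2 leads to the following notion.

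**Definition 1.** A *swarm of size $N$* is a measurable family $Z(t)$, $t\ge0$, of multisets of at most $N$ points in $\mathbb R^d$, whose counts $n_t(z,b)=\#\{\zeta\in Z(t):|\zeta-z|\le b\}$ satisfy

$$n_t(z,b)\le n_s\big(z,\,b+1+\sqrt{t-s}\big)\quad\text{for all }z,\ b,\text{ and }s\le t. \tag{9}$$

A swarm can be evaded at a speed that does not depend on its size.

**Proposition 1.** *There is a number $c_d\ge1$, depending only on $d\ge2$, with the following property. For each $N\ge1$, a causal rule assigns to every swarm of size $N$ with $n_0(0,c_dN^{1/(d-1)})=0$ a Lipschitz path $\phi$ such that $\phi(0)=0$ and, at all times,*

$$|\dot\phi|\le c_d,\qquad|\phi|\le c_dN^{1/(d-1)},\qquad n_t(\phi(t),1)=0 .$$

The proof is in the Appendix. The guarantee holds for each realized swarm, so it covers swarms that react to the path.

### D. Control Strategy Design

Put $D_0=16c_d\alpha^{1/(d-1)}\rho$ and suppose that $|Hx_0-o|>D_0$. Let $t_0$ be the first time at which an alive phantom has $|\zeta_j|\le D_0$. By continuity, all alive phantoms have $|\zeta_j(t_0)|\ge D_0$.

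From $t_0$ on, measure length in units of $8\rho$ and time in units of $(8\rho)^2/\Lambda'$. By Lemma 2, the phantoms of $\mathcal I(t)$ then form a swarm of size $\alpha$, taken to be empty after $T$. It meets the initial condition of Proposition 1. Let $\phi$ be the resulting path in the original units, with $\phi=0$ before $t_0$. It satisfies $|\phi|\le D_0$ and $\|\dot\phi\|\le V$ for some $V\asymp L/\rho$, and

$$\|\phi(t)-\zeta_j(t)\|>8\rho\quad\text{for all }t\in[0,T]\text{ and }j\in\mathcal I(t). \tag{10}$$

Fix a smooth probability density $\chi$ supported in $[0,1]$, and set

$$\tilde\phi(t)=\int_0^1\chi(s)\,\phi(t-s\rho/V)\,ds,\qquad \tilde u=(HA^{k-1}B)^+\big(\tilde\phi^{(k)}-HA^k\Delta\big). \tag{11}$$

> **Algorithm 1.** At each time $t$:
> 1. Update the filters and discard the patterns that fail (4).
> 2. Compute the baseline input $\bar u$ from (6).
> 3. Select $\mathcal I(t)$ and extend the path $\phi$.
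> 4. Apply $u=\bar u+\tilde u$, with $\tilde u$ given by (11).

### E. Safety and Reachability Guarantees

We can now state what the policy achieves.

**Theorem 1.** *There is a constant $c_1\ge1$ with the following property. Let $\max(r,\delta)\le\rho\le1$ and $D=c_1\alpha^{1/(d-1)}\rho$, and suppose that $\|Hx_0-o\|>D$. Then Algorithm 1 satisfies (3a)–(3c) with $\gamma=c_1L^k/\rho^{2k-1}$.*

*When there is no attack, then with probability at least $1-\epsilon$ its input equals the all-sensor LQG input until the first time that $\|Hx^{[0]}-o\|\le D$.*

*Proof.* Take $c_1$ large enough that $D\ge\sqrt d\,D_0+5\rho$. The initial condition of Section III-D then holds.

*Input.* From (11), $\|\tilde\phi-\phi\|\le\rho$ and

$$\|\tilde\phi^{(k)}\|\lesssim V(V/\rho)^{k-1}\lesssim L^k/\rho^{2k-1}.$$

Gronwall's inequality gives the same bound for $\Delta$ and $\tilde u$. Together with $\|\bar u\|\lesssim\sqrt L$, this proves (3a). By the definition of relative degree, $(H\Delta)^{(k)}=\tilde\phi^{(k)}$. All lower derivatives of both functions vanish at time zero, so $H\Delta=\tilde\phi$.

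*Safety.* Let $i$ be the true pattern. On $\Omega_i$, the phantom $\zeta_i$ is always within $4\rho$ of a selected phantom. Equations (7) and (10) give

$$\|Hx-o\|>8\rho-4\rho-\rho-\rho>r.$$

Lemma 1 now yields (3b).

*Tracking.* Let $i\in\mathcal P$. On $\Omega_i$ we have $\|\xi_*-\xi_i\|<4\rho$ by (5). The process $x^{[i]}-\xi$ solves (6) with $\xi_i$ in place of $\xi_*$, so $\|\bar x+\xi-x^{[i]}\|\lesssim\rho$. Also

$$H(x-x^{[i]})=H(\bar x+\xi-x^{[i]})+\tilde\phi,\qquad|\tilde\phi|\le D_0 .$$

This proves (3c) for large $c_1$.

*No attack.* On $\Omega_0$ we have $\xi_*=\xi_0$, so $\bar u$ is the LQG input and $x^{[0]}=\bar x+\xi$. Pattern $0$ is linked to every pattern. Hence every alive phantom is within $5\rho$ of $o-Hx^{[0]}$. Time $t_0$ therefore cannot occur while $\|Hx^{[0]}-o\|>D$, and $\tilde u=0$ until $t_0$. $\blacksquare$

For a fixed $\rho$, more ambiguity calls for a wider detour and leaves the input bound unchanged.

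## IV. Limits on Every Control Strategy

We now show that both the detour and the input are needed. Put

$$\rho_*=r+(L^k/\gamma)^{1/(2k-1)} .$$

**Definition 2.** A collection of patterns is *separable* if there is an $A$-invariant subspace $\mathcal N$ with $H\mathcal N=\mathbb R^d$ such that $C_l\mathcal N=0$ for every sensor $l$ lying outside two of the patterns. Here $C_l$ is row $l$ of $C$.

Patterns with disjoint honest sets are separable, with $\mathcal N$ the whole state space. Separable patterns are mutually unlinked. In this section, constants may also depend on $\mathcal N$.

**Theorem 2.** *Let $\Sigma_w\succ0$, and let pattern $i$ and $\kappa\ge1$ further patterns be separable. For each $\bar g>0$ there is a constant $c_2$, depending also on $\bar g$, with the following property. Suppose that*

$$\kappa^{1/(d-1)}\rho_*\le1,\qquad L\ge c_2\log(2\kappa/r).$$

*For every policy satisfying (3a) and (3b), and every goal center $g$ with $\|g\|\le\bar g$, some attack with pattern $i$ gives*

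$$\Pr\big(\|Hx(T)-g\|\le\kappa^{1/(d-1)}\rho_*/c_2\big)\le\epsilon^{1/c_2}.$$

The attack grows a fence of phantoms around the goal. When the vehicle is about to cross it, a nearby phantom lunges at the vehicle. The lunge is slow enough that it could be real process noise.

*Proof.* Number the further patterns $1,\dots,\kappa$.

*Step 1: parameters.* Let $H^\dagger:\mathbb R^d\to\mathcal N$ be a right inverse of $H$. Choose a constant $\beta\ge1$ with $\|He^{As}B\|\le\beta s^{k-1}$ on $[0,T]$. For a constant $\eta\in(0,1]$ fixed in Step 2, define $\lambda,\tau>0$ by

$$\lambda=4\beta\gamma\tau^k,\qquad\lambda^2=\eta L\tau .$$

Then $\lambda^{2k-1}=(\eta L)^k/(4\beta\gamma)$. The number $\rho=\lambda+r/2$ thus satisfies $\rho_*\lesssim\rho\le\rho_*$. For large $c_2$ we also have $\tau\le1/(\eta L)\le T/2$.

A sphere of radius $R\ge\rho$ can be covered by $O((R/\rho)^{d-1})$ balls of radius $\rho$. Hence there are a radius $R\asymp\kappa^{1/(d-1)}\rho$ with $\rho\le R\le1$ and points $\pi_1,\dots,\pi_\kappa$ of norm at most $R$ whose closed $\rho$-balls cover the sphere $\|z\|=R$. If $\kappa$ is small, take $R=\rho$ and all $\pi_j=0$.

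*Step 2: the attack.* Let $\nu(t)$ equal $0$ up to $T/4$, rise linearly to $1$ at $T/2$, and then stay at $1$. Define the forecast $z(t)=He^{A\tau}x(t)-g$. Let $S$ be the first time in $[T/4,T-\tau]$ at which $\|z-\nu\pi_j\|\le\rho$ for some $j$, with $S=\infty$ if there is none. Let $j^*$ be the smallest such index, and put $m=z(S)-\nu(S)\pi_{j^*}$.

We define offsets $h_j(t)\in\mathcal N$ and write $f_j=\dot h_j-Ah_j$. Up to time $S$, let

$$h_j(t)=\min(1,4t/T)\,e^{-A\tau}H^\dagger\big(o-g-\nu(t)\pi_j\big).$$

After $S$, all $f_j$ vanish, except that for $S<t\le S+\tau$,

$$f_{j^*}(t)=-e^{-A(S+\tau-t)}H^\dagger\Big(He^{A(S+\tau-t)}Bu(t)+\frac{\lambda}{\rho\tau}\,m\Big). \tag{12}$$

Before $S$, each $f_j$ is bounded by a constant. The bracket in (12) has norm at most $5\lambda/(4\tau)$. Therefore

$$\int_0^Tf_j^T\Sigma_w^{-1}f_j\,dt\le c(1+\eta L)\le L/2, \tag{13}$$

where $c\ge1$ does not depend on $\eta$, we fix $\eta=1/(4c)$, and $c_2$ is large.

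The adversary injects $a_l=C_lh_j$ for $l\notin\mathcal A_j$, $j=1,\dots,\kappa$, and zero on the remaining sensors. By separability, this is well defined and vanishes outside $\mathcal A_i$. It uses only past states and inputs.

To construct the closed loop, start with independent Brownian motions $w$ and $\tilde y$ of rates $\Sigma_w$ and $\Sigma_v$. They determine $u$, $x$, and $a$. The drift $C\xi+a$ is bounded conditionally on $w$, so its Girsanov density has mean one. We obtain a law $P$ under which $w$ and $v=\tilde y-\int(C\xi+a)\,dt$ are independent Brownian motions.

*Step 3: each phantom could be real.* Let $E_j$ be the event that $x+h_j$ enters $U$. Let $P_j$ have density

$$\Gamma_j=\exp\Big(-\int_0^T f_j^T\Sigma_w^{-1}dw-\tfrac12\int_0^T f_j^T\Sigma_w^{-1}f_j\,dt\Big)$$

with respect to $P$. Under $P_j$, the processes $w+\int f_j\,dt$ and $v$ are independent Brownian motions. With these noises, $x+h_j$ solves (1) with the same input and output, and with attack signal $a-Ch_j$. That signal vanishes outside $\mathcal A_j$, so (3b) gives $P_j(E_j)\le\epsilon$.

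By (13), $\mathbf E_P[1/\Gamma_j]\le e^{L/2}$. The Cauchy–Schwarz inequality yields

$$P(E_j)\le\big(P_j(E_j)\,\mathbf E_P[1/\Gamma_j]\big)^{1/2}\le\epsilon^{1/4}. \tag{14}$$

*Step 4: the vehicle rarely approaches the fence.* If $S<\infty$, then $He^{A\tau}(x+h_{j^*})(S)-o=m$. Variation of constants and (12) give

$$H(x+h_{j^*})(S+\tau)-o=\Big(1-\frac\lambda\rho\Big)m+\int_S^{S+\tau}He^{A(S+\tau-t)}dw .$$

The first term has norm at most $\rho-\lambda=r/2$. The second is a centered Gaussian vector, independent of the past at $S$, whose covariance is bounded by a constant. It has norm at most $r/2$ with probability $\gtrsim r^d$. In that case $E_{j^*}$ occurs, so (14) implies

$$P(S<\infty)\lesssim\kappa r^{-d}\epsilon^{1/4}.$$

*Step 5: the goal lies behind the fence.* Suppose that $\|z(T-\tau)\|\le R$. The continuous function $\|z\|-\nu R$ is nonnegative at $T/4$ and nonpositive at $T-\tau$. At one of its zeros, $z$ is within $\nu\rho$ of some $\nu\pi_j$. Hence $S<\infty$.

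The vector $Hx(T)-g$ differs from $z(T-\tau)$ by an input term of norm at most $\beta\gamma\tau^k=\lambda/4$ and by a centered Gaussian term of covariance $\lesssim\tau I$. Since $\lambda^2/\tau=\eta L$, the Gaussian term exceeds $\lambda/4$ with probability at most $2d\,\epsilon^{c'}$, for a constant $c'>0$. Using $\lambda\le R$, we conclude that

$$P\big(\|Hx(T)-g\|\le R/2\big)\lesssim\kappa r^{-d}\epsilon^{1/4}+\epsilon^{c'}.$$

For large $c_2$, the hypothesis on $L$ gives the claim. $\blacksquare$

Theorem 2 holds however accurate the sensors are. Combined with Theorem 1, it determines the price of safety.

**Theorem 3.** *Let $\Sigma_w\succ0$, and let some primary pattern and $\kappa\ge\alpha/4$ further patterns be separable. There is a constant $c_3$ such that, if*

$$\delta\le\rho_*,\qquad\alpha^{1/(d-1)}\rho_*\le1/c_3,\qquad L\ge c_3\log(2\alpha/r),$$

*then*

$$D^*\asymp\alpha^{1/(d-1)}\Big[r+\big(L^k/\gamma\big)^{1/(2k-1)}\Big].$$

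*The same is true if (3c) is imposed only at time $T$.*

*Proof.* For the upper bound, apply Theorem 1 with $\rho=c_1\rho_*$. Its input bound is at most $L^k/\rho_*^{2k-1}\le\gamma$, and its hypotheses hold for large $c_3$.

For the lower bound, let $i$ be the primary pattern in the statement. The law of $x^{[i]}(T)$ is the same under all attacks with pattern $i$. Its second moment is bounded by a constant, since $\mathbf E\|\xi_i\|^2\le\mathbf E\|\xi\|^2$. Choose a constant $\bar g$ such that $\|Hx^{[i]}(T)\|\le\bar g$ with probability at least $1/2$.

Since $\kappa<\alpha$, Theorem 2 applies for large $c_3$. Let $R'=\kappa^{1/(d-1)}\rho_*/c_2\ge r/c_2$. Cover the ball of radius $\bar g$ by $O(r^{-d})$ balls of radius $R'/2$ centered in it. One of them, with center $g$, contains $Hx^{[i]}(T)$ with probability at least $cr^d$.

Suppose that a policy satisfies (3a), (3b), and (3c) at time $T$ with $D\le R'/2$. Then every attack with pattern $i$ gives

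$$\Pr(\|Hx(T)-g\|\le R')\ge cr^d-\epsilon .$$

For large $c_3$ this exceeds $\epsilon^{1/c_2}$, contradicting Theorem 2. Hence $D^*\ge R'/2$. $\blacksquare$

## V. Case Study

We evaluate Theorem 3 for $p$ sensor suites, each of which measures the full state. Tracking is required when at most $f=\lfloor(p-1)/2\rfloor$ suites are compromised. Safety is required when at most $s$ are compromised, where $p/2<s<p$.

Two patterns are linked exactly when their honest sets meet, so

$$\alpha=\Big\lfloor\frac{p}{p-s}\Big\rfloor .$$

A primary pattern of $f$ suites contains $\kappa=\lfloor f/(p-s)\rfloor\ge1$ disjoint sets of $p-s$ suites. The patterns having these honest sets are separable together with the primary pattern. Moreover $p\le2f+2\le2(\kappa+1)(p-s)$, which gives $\alpha\le4\kappa$.

The accuracy condition holds once the sensor noise is small enough. Indeed, the error variances then tend to zero uniformly in time, and the increment bound in the proof of Lemma 1 applies to $\xi$ and to each honest $\xi_{ij}$ uniformly in $\Sigma_v$.

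In the range of Theorem 3 we obtain the following prices.

| Plant, with $\Sigma_w\succ0$ | $d$ | $k$ | Order of $D^*$ |
|---|---|---|---|
| Planar plant $A=B=I$ of [1] | 2 | 1 | $\frac{p}{p-s}\,\big(r+L/\gamma\big)$ |
| Double integrator in space | 3 | 2 | $\sqrt{\frac{p}{p-s}}\,\big(r+(L^2/\gamma)^{1/3}\big)$ |

If any fixed fraction of the suites is honest, the price does not grow with $p$. If only one suite is known to be honest, it grows like $p$ in the plane and like $\sqrt p$ in space. Once $\gamma$ reaches $L^k/r^{2k-1}$, a stronger actuator improves it by at most a constant factor.

## VI. Conclusion

A tracking controller can avoid a spherical obstacle under attack patterns that violate pairwise observability. Under the conditions of Theorem 3, we determined the required detour up to a constant factor, jointly in the ambiguity $\alpha$, the obstacle size, the input bound, and the failure probability.

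The bounds need not match when every primary pattern can imitate far fewer than $\alpha$ others. The tracking guarantee concerns position only, and velocities during a detour can be large. We have not optimized the constants or the computation. In particular, selecting $\mathcal I(t)$ for an unstructured list is a maximum independent set problem.

## VII. Appendix

*Proof of Proposition 1.* Notation here is local, and $O(\cdot)$ hides absolute constants. Set $Z(t)=Z(0)$ for $t<0$, which preserves (9).

*Scales.* Let $\ell\ge2$, to be chosen later. Put $\ell_0=\ell$ and $\ell_{j+1}=\ell_j^{3/4}$, and let $J$ be the last index with $\ell_J\ge2$. Consecutive scales differ by a factor of at least $2^{1/4}$. Hence $\ell_j+\dots+\ell_J\le7\ell_j$, and $\sum_{j\le J}\ell_j^{-1/9}=O(1)$.

Define block lengths and delays by

$$\tau_0=\ell,\qquad\tau_j=\ell_j^{4/3}\ \ (j\ge1),\qquad\sigma_j=2(\tau_j+\dots+\tau_J),\qquad\sigma_{J+1}=0 .$$

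Then $\sigma_0\le16\ell$, $\sigma_J<2\cdot2^{16/9}<7$, and $V_0:=4\sum_{j\le J}\ell_j/\tau_j=O(1)$. Define radii by

$$b_J=V_0+5,\qquad b_{j-1}=\ell_j+b_j+1+\sqrt{2\tau_{j-1}} .$$

Since $\tau_{j-1}\le\ell_j^{16/9}$, we have $b_{j-1}\le b_j+3\ell_j$, and so $b_j=O(\ell_j^{3/4})$. It follows that $b_{j-1}/\ell_j=1+O(\ell_j^{-1/9})$ and

$$\prod_{j=0}^J\frac{b_j}{\ell_j}=\frac{b_J}{\ell}\prod_{j=1}^J\frac{b_{j-1}}{\ell_j}=O(1/\ell). \tag{15}$$

Assume for now that

$$n_0(0,\,7\ell+b_0)=0. \tag{16}$$

*The path.* Let $\psi$ be a triangular wave of period $1$ with range $[-1,1]$, slopes $\pm4$, and $\psi(0)=0$, applied coordinatewise. Set

$$\phi_{-1}=0,\qquad\phi_j=\phi_{j-1}+\ell_j\psi(\theta_j),\qquad\phi=\phi_J .$$

The phase $\theta_j$ starts at zero. It is affine on each block $I_i=[i\tau_j,(i+1)\tau_j]$, with an increment $W_i\in[0,1]^d$ to be chosen. For any choices, $|\phi_j|\le7\ell$ and $|\dot\phi|\le V_0$.

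*Choice of the increments.* Fix the swarm, the level $j$, and the coarser path $\phi_{j-1}$. Define

$$f_i=\int_{I_i}e^{t/\ell}\,n_{t-\sigma_j}(\phi_j(t),b_j)\,dt,\qquad g_i=\Big(\frac{b_j}{\ell_j}\Big)^d\int_{I_i}e^{t/\ell}\,n_{t-\sigma_j}(\phi_{j-1}(t),\ell_j+b_j)\,dt .$$

Here $f_i$ is a function of $W_0,\dots,W_i$. Let $\bar f_i$ be its average over $W_i$. On $I_0$ the delayed times are negative, so (16) gives $\bar f_0=0$.

If $W_i$ is uniform and $t\in I_{i+1}$, then $\theta_j(t)$ is uniform modulo $1$, whatever the other increments are. Thus $\ell_j\psi(\theta_j(t))$ is uniform on $[-\ell_j,\ell_j]^d$. A given point is then within $b_j$ of $\phi_j(t)$ with probability at most $(b_j/\ell_j)^d$, and only if it is within $\ell_j+b_j$ of $\phi_{j-1}(t)$. The average of $\bar f_{i+1}$ over $W_i$ is therefore at most $g_{i+1}$. We choose $W_i$ so that

$$f_i+\bar f_{i+1}\le\bar f_i+g_{i+1}. \tag{17}$$

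Inequality (17) holds on average, so it holds on a set of positive measure. A Borel set whose sections have positive measure admits a Borel selection [14, Cor. 18.7]. The choice can thus be made Borel in the data that generate the swarm.

*Causality.* We claim that $\phi_j$ on $[0,t]$ depends only on the swarm up to time $t-\sigma_{j+1}$. Condition (17) involves $\phi_{j-1}$ up to time $(i+2)\tau_j$, and the swarm up to time

$$(i+2)\tau_j-\sigma_j=i\tau_j-\sigma_{j+1}.$$

By induction on $j$, the former is determined by the latter. This proves the claim, so the rule is causal.

*Occupation bound.* Let

$$F_j(t)=\int_0^te^{s/\ell}\,n_{s-\sigma_j}(\phi_j(s),b_j)\,ds .$$

Summing (17) gives $f_0+\dots+f_i\le g_1+\dots+g_{i+1}$. For $j\ge1$, apply (9) over the lag $\sigma_{j-1}-\sigma_j=2\tau_{j-1}$. By the definition of $b_{j-1}$,

$$F_j(t)\le(b_j/\ell_j)^d\,F_{j-1}(t+2\tau_j).$$

For $j=0$, bounding each count by $N$ gives $F_0(t)\le(b_0/\ell_0)^dN\ell\,e^{(t+2\tau_0)/\ell}$. Combining these inequalities with (15) and $\sigma_0\le16\ell$, we obtain

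$$F_J(t)\le c'N\ell^{1-d}e^{t/\ell},$$

where $c'\ge1$ depends only on $d$. Now choose $\ell=2(c'N)^{1/(d-1)}$. Then

$$F_J(t)\le\tfrac12e^{t/\ell}\quad\text{for all }t\ge0. \tag{18}$$

For large $c_d$, the hypothesis of the proposition implies (16), and the stated bounds on $\phi$ and $\dot\phi$ hold.

*No collision.* Suppose that $n_t(\phi(t),1)\ge1$. If $t\le1$, then (9) gives $n_0(\phi(t),3)\ge1$, contrary to (16). If $t>1$, then for every $s\in[t-1,t]$,

$$1\le n_t(\phi(s),1+V_0)\le n_{s-\sigma_J}\big(\phi(s),\,2+V_0+\sqrt{1+\sigma_J}\big)\le n_{s-\sigma_J}(\phi(s),b_J).$$

Hence $F_J(t)\ge e^{(t-1)/\ell}\ge e^{-1/2}e^{t/\ell}$, contrary to (18). $\blacksquare$
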